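# Neural Computation with a Limited Number of Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

A single $k$-winner-take-all gate, applied to weighted sums of $m$ input bits and read at one output, can compute every boolean function, even with $k=1$. One might conclude that the number $k$ of winners hardly matters. We show that the number of weighted sums needed for exact computation *depends sharply on $k$*, even with arbitrary real weights:

- *One winner can be worth exponentially many sums.* For every $k$, an explicit symmetric function can be computed with $k+1$ winners and $2k+1$ sums, but needs $2^{\Omega(m/k^4)}/O(k)$ sums with $k$ winners.

- *Sharp thresholds persist when $k$ is far larger than $m$.* Every interval $(K,2K]$ contains a $k$ for which some function can be computed with $k$ winners and $O(k\log k)$ sums, but needs $2^{\Omega(\delta^2m/\log^9k)}/O(k)$ sums with $(1-\delta)k$ winners.

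- *The cost of universality is determined up to a constant factor.* With at most $k$ winners, where $2\le k\le 2^m$, the hardest boolean function needs $\Theta\big(2^m/(m\log k)\big)$ sums, and so do almost all boolean functions.

## 1 Introduction

[Maass, 1999] and [Maass, 2000] showed that one $k$-winner-take-all gate on positive weighted sums can simulate any two-layer threshold circuit on boolean inputs. In that simulation $k$ is dictated by the given circuit, and it may be comparable to the number of competing units. Competition is usually meant to produce sparse activity, so it is natural to ask how far the simulation can be improved by using fewer winners.

Earlier results concern the two extremes. With one winner the gate computes an intersection of halfspaces. Exponential lower bounds for this case are classical ([Jeroslow, 1975]; see also [Kaibel and Weltge, 2015]). With unrestricted $k$, counting shows that almost all functions need $\Omega(2^m/m^2)$ sums (see [Kane and Williams, 2016]). A matching upper bound follows from the exact hyperplane covers of [arXiv:2612.40891], which improve on [Aaronson et al., 2021]. Replacing each hyperplane by two halfspaces, however, makes about half of all units win.

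Two other lines of work are related. The energy complexity of [Uchizawa et al., 2006] counts the gates that fire in a threshold circuit. In our setting arbitrarily many competitors may beat the output unit on a rejected input, so few winners do not imply low energy. Communication bounds such as those of [Göös and Watson, 2016] constrain roughly the product of $k$ and the logarithm of the size. A bound of that form does not separate $k$ sharply from $k+1$, and it says nothing for $k>m$.

Section 2 separates $k$ from $k+1$ winners. Section 3 treats large $k$, by transferring lower bounds from real to boolean inputs with almost no loss in the number of winners. Section 4 determines the trade-off for arbitrary functions.

Logarithms are binary, and $c,C$ denote positive absolute constants in bounds. Besides elementary facts about entropy and Fourier expansions, we use two published results.

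- A halfspace $H\subseteq\{0,1\}^m$ is determined by $|H|$ and $\sum_{z\in H}z$ [Chow, 1961]. In particular there are at most $2^{(m+1)^2}$ halfspaces.
- The number of ones among $p$ bits sampled with or without replacement deviates from its mean by $t\sqrt p$ or more, in a given direction, with probability at most $e^{-2t^2}$ [Hoeffding, 1963].

## 2 Removing a Single Winner

Let $S_0,\dots,S_n$ be weighted sums of $z\in\{0,1\}^m$, with real weights and biases. A $k$-winner-take-all gate outputs 1 at position 0 if $S_j>S_0$ holds for fewer than $k$ indices $j$. So it computes $f$ when

$$f(z)=1\iff z\text{ lies in fewer than }k\text{ of the halfspaces }H_j=\{S_j>S_0\}.$$

Every list of $n$ halfspaces arises in this way. We allow repetitions, the empty set and the whole cube. As in [Maass, 1999], adding a common sum to all $S_j$ makes all weights positive.

Let $W_k(f)$ be the least number $n+1$ of sums with which a gate with *at most* $k$ winners computes $f$. We call $z$ *accepted* if $f(z)=1$.

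**Theorem 1.** *For $k\ge1$ define $f_k:\{0,1\}^m\to\{0,1\}$ by*

$$f_k(z)=0\iff z_1+\dots+z_m-\lfloor m/2\rfloor\in\{1,3,\dots,2k-1\}.$$

*Then*

$$W_{k+1}(f_k)\le 2k+1\qquad\text{and}\qquad W_k(f_k)\ge\frac ck\,2^{cm/k^4}.$$

**Remarks**

1. For fixed $k$ the gap is between a constant and $2^{\Omega(m)}$. This is optimal up to the constant in the exponent, since $W_1(f)\le 2^m+1$ for every $f$.
2. On the real line the argument is short: every step from an accepted to a rejected point enters a new half-line, and a half-line that has been entered is never left. The cube contains no three collinear points. We show that a short random path can stand in for a line unless there are exponentially many halfspaces.

We set up the argument in $r$ dimensions, since section 3 needs it too. Fix positive integers $r,L,N$ with $rN\le m$, and a number $\eta>0$ with

$$\eta\le\frac1{2L},\qquad \eta^2N\ge10^6. \tag{1}$$

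Put $t=\eta\sqrt N/1000\ge1$ and $\varepsilon=50e^{-2t^2}$. Note that $2L\le\sqrt N$.

Take $r$ disjoint blocks of $N$ variables, and set all other variables to 0. Order each block uniformly at random, independently of the others. For $y\in\{-L,\dots,L\}^r$, let $\varphi(y)$ be the input whose ones in block $b$ are the first $\lfloor N/2\rfloor+y_b$ variables. In each block $2L$ variables change with $y$. Let $B$ be the ordered list of all these variables.

**Lemma 1.** *Let $w\in\mathbb R^m$. In each block let $\lambda$ be the $\lceil N/2\rceil$-th largest weight, and put $d_i=|w_i-\lambda|$ for the variables $i$ of that block. There are numbers $q_i\in[0,1]$, not depending on the random orders, such that the following holds for every $y$.*

*(a) If $i$ is the variable at a fixed position of $B$, then $\mathbb E[q_i\mid\varphi(y)]\le\eta$. This remains true if one also conditions on the orders of the other blocks.*

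*(b) For every value of $B$, every real $\tau$ and all integers $a_i\ge0$,*

$$\Pr\Big[\tau\le w\cdot\varphi(y)<\tau+\sum_{i\in B}a_id_i\ \Big|\ B\Big]\le\Big(\sum_{i\in B}a_iq_i\Big)\Pr[w\cdot\varphi(y)\ge\tau\mid B]+\varepsilon\sum_{i\in B}a_i.$$

Part (b) is a Littlewood–Offord bound [Erdős, 1945] measured relative to the tail, in the spirit of [Devroye and Lugosi, 2008]. This is what allows us to sum it over exponentially many halfspaces.

**Proof.** If $i$ has rank $j$ when its block is sorted by weight, put $p_i=\min(j,N+1-j)$. Each of the $p_i$ largest weights of the block exceeds each of the $p_i$ smallest by at least $d_i$. Set $q_i=1$ if $p_i<2\sqrt N$, and $q_i=\min(1,40t/\sqrt{p_i})$ otherwise. The average of $q_i$ over a block is at most $(4+160t)/\sqrt N\le\eta/4$.

Given $\varphi(y)$, the variable at a fixed position is uniform among the ones of its block, or among the zeros. Both sets have at least $N/4$ elements, and the blocks are independent. This proves (a).

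For (b), cut the interval into pieces of lengths $d_i$. The tail probability only decreases as the left endpoint grows, so it suffices to treat a single piece. We may assume $q_i<1$ and $d_i>0$.

Condition on $B$ and on the blocks not containing $i$. What remains is a uniformly random vector $z$ on $N-2L$ variables with $\lfloor N/2\rfloor-L$ ones. Put $p=\lceil p_i/2\rceil\ge800t^2$. Outside $B$, choose a set $I$ of $p$ variables among the $p_i$ heaviest, and a set $J$ of $p$ variables among the $p_i$ lightest. Let $\alpha$ and $\beta$ count the ones of $z$ in $I$ and in $J$. Let $G$ be the set of $z$ for which $w\cdot\varphi(y)\ge\tau$, and let $G'\subseteq G$ be the part where $w\cdot\varphi(y)<\tau+d_i$.

A *down move* transfers a one from $I$ to a vacant place in $J$. An *up move* is the reverse. Up moves never leave $G$, and reversal matches the up moves from $G$ with the down moves that stay inside $G$. So the number of down moves leaving $G$ is

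$$\sum_{z\in G}\big(\alpha(p-\beta)-\beta(p-\alpha)\big)=p\sum_{z\in G}(\alpha-\beta).$$

Every down move from $G'$ leaves $G$. Except with probability $4e^{-2t^2}$, both $\alpha$ and $\beta$ are within $t\sqrt p$ of their common mean, which lies in $[0.4p,0.5p]$. In that case $\alpha(p-\beta)\ge0.09p^2$ and $\alpha-\beta\le2t\sqrt p$. Hence

$$0.09\big(\Pr[G']-4e^{-2t^2}\big)\le\frac{2t}{\sqrt p}\Pr[G]+4e^{-2t^2},$$

which gives $\Pr[G']\le q_i\Pr[G]+\varepsilon$. ∎

**Proof of Theorem 1:** Write $v=\sum z_i-\lfloor m/2\rfloor$. Take the halfspaces $\{v\ge j\}$ and $\{v\le j\}$ for $j=1,3,\dots,2k-1$. Every $z$ lies in exactly $k+1-f_k(z)$ of them. This proves the upper bound.

Now suppose that $n$ halfspaces compute $f_k$ with at most $k$ winners. Take $r=1$, $N=m$, $L=2k$ and $\eta=1/(8k^2)$. We may assume (1), since otherwise the claimed bound is at most 1 for small $c$.

Consider the path $\varphi(0),\dots,\varphi(2k)$ and a halfspace $H=\{w\cdot z\ge\theta\}$ of the list. Call a step *wrong for $H$* if it leaves $H$ although $\lambda\ge0$, or enters $H$ although $\lambda<0$.

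There is always a wrong step. Indeed, each of the $k$ steps from an even to an odd position enters some halfspace. If no step were wrong, these $k$ halfspaces would be distinct members of the list, and all would contain the accepted point $\varphi(2k)$.

Fix $H$ and a step, and let $\pi$ be the probability that this step is wrong for $H$. Let $y$ be the endpoint that would then be inside $H$, let $y'$ be the other endpoint, and let $i$ be the variable that changes. By the sign of $\lambda$ we have $w\cdot\varphi(y')\ge w\cdot\varphi(y)-d_i$. A wrong step therefore implies $\theta\le w\cdot\varphi(y)<\theta+d_i$. Lemma 1(b), followed by Lemma 1(a), gives

$$\pi\le\mathbb E\big[q_i\mathbf 1_{\varphi(y)\in H}\big]+\varepsilon\le\eta\Pr[\varphi(y)\in H]+\varepsilon.$$

Also $\Pr[\varphi(y)\in H]\le\Pr[\varphi(y')\in H]+\pi$. So for *either* endpoint $x$ of the step,

$$\pi\le2\eta\Pr[\varphi(x)\in H]+2\varepsilon.$$

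Choose the even endpoint, which lies in fewer than $k$ halfspaces. Summing over all halfspaces and all $2k$ steps gives

$$1\le2k(2\eta k+2n\varepsilon)=\tfrac12+4kn\varepsilon.$$

Thus $n\ge1/(8k\varepsilon)$, where $\varepsilon=50e^{-\Omega(m/k^4)}$. ∎

## 3 Removing a Small Fraction of the Winners

A path of length $2k$ is useless when $k$ exceeds $m$. We replace it by a configuration whose dimension and diameter are $O(\log k)$.

**Theorem 2.** *For every integer $K\ge1$ there is an integer $k$ with $K<k\le2K$ and the following property. For every $m$ there is a function $f:\{0,1\}^m\to\{0,1\}$ with $W_k(f)\le Ck\log k$ and*

$$W_\kappa(f)\ge\frac ck\,2^{\,c(1-\kappa/k)^2m/\log^9k}\qquad\text{for all }1\le\kappa<k.$$

**Remarks**

1. Apply the theorem to $2K$. For *every* $K\ge2$ one obtains a function with $W_{4K}(f)=O(K\log K)$ and $W_K(f)\ge2^{\Omega(m/\log^9K)}/O(K)$.
2. In particular, no fixed polynomial number of winners suffices to simulate all polynomial-size gates in polynomial size. For $K=m^d$ with fixed $d$, the size must be $2^{\Omega(m/\log^9m)}$.
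3. Like [Kane and Williams, 2016], the proof combines a random restriction with a small hard function obtained by counting. Here the restriction must preserve the number of winners up to a factor close to 1.

**Proof of Theorem 2:**

*Step 1: a problem with real inputs.* Let $r$ be the least positive integer with $2^r>2rK(r+1)^2$, so that $r=O(\log 2K)$. Put

$$L=r+1,\qquad D=\{0,1\}^r,\qquad T=\{\pm Le_1,\dots,\pm Le_r\}.$$

The convex hull of $T$ contains $D$. Call $F:D\to\{0,1\}$ *$j$-realizable* if there is a list of closed halfspaces of $\mathbb R^r$ (the whole space is allowed) such that

- $u\in D$ lies in fewer than $j$ of them exactly when $F(u)=1$, and
- every point of $T$ lies in fewer than $j$ of them.

Adding the whole space shows that a $j$-realizable function is $(j+1)$-realizable. A halfspace that misses $T$ also misses $D$ and can be dropped, so $2r(j-1)$ halfspaces suffice. Hence at most $2^{2rK(r+1)^2}<2^{2^r}$ functions are $K$-realizable.

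The constant 1 is $K$-realizable. Change its values to 0 one at a time, moving towards a function that is not. This yields a $K$-realizable $F'$ and a function $F$ that is not $K$-realizable, which differ at a single point $u$ with $F(u)=0$.

The hyperplane $\sum_b(2u_b-1)(y_b-u_b)=0$ meets $D\cup T$ only in $u$. Adding $K$ copies of each of its two closed sides to the list for $F'$ shows that $F$ is $2K$-realizable. Let $k$ be the least integer for which $F$ is $k$-realizable. Then $K<k\le2K$.

*Step 2: the boolean function.* Take $r$ blocks of $N=\lfloor m/r\rfloor$ variables. Let $y_b(z)$ be the number of ones in block $b$ minus $\lfloor N/2\rfloor$. Fix a list of at most $2r(k-1)$ halfspaces that $k$-realizes $F$, and put $f(z)=1$ when $y(z)$ lies in fewer than $k$ of them. Since $y(z)$ is affine in $z$, we have $W_k(f)\le2rk$.

Suppose that $n$ halfspaces compute $f$ with $\kappa<k$ winners. Put

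$$\delta=1-\kappa/k,\qquad A=3rL,\qquad \eta=\frac{\delta}{136r^2A}.$$

As before we may assume (1). The random map $\varphi$ satisfies $f(\varphi(u))=F(u)$ on $D$ and $f(\varphi(y))=1$ on $T$.

*Step 3: back to real inputs.* Let $H=\{w\cdot z\ge\theta\}$ be one of the $n$ halfspaces. On $D$ each coordinate $u_b$ controls a single variable of $\varphi(u)$. So $u\mapsto w\cdot\varphi(u)$ extends from $D$ to an affine function $\ell$ on $\mathbb R^r$. Put $\tilde H=\{\ell\ge\theta\}$, and let $M$ be the event that $\tilde H$ meets $D$.

Form the list of those $\tilde H$ for which $M$ occurs. With threshold $\kappa$ it computes $F$ on $D$, but it may cover points of $T$ too often. Call $(H,y)$ an *excess pair* if $M$ occurs, $y\in T\cap\tilde H$ and $\varphi(y)\notin H$. For each excess pair add a halfspace that contains all of $D\cup T$ except $y$, namely $\{y_b\le1\}$ or $\{y_b\ge0\}$ for the appropriate $b$. If there are $e$ excess pairs, the new list $(\kappa+e)$-realizes $F$. By the minimality of $k$,

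$$e\ge\delta k\quad\text{for every outcome of }\varphi. \tag{2}$$

*Step 4: excess pairs are rare.* Fix $H$ and apply Lemma 1. Put $a_i=L+1$ for the $r$ variables that change within $D$, and $a_i=1$ for the other variables in $B$. Then $\sum a_i=A$. Let

$$\Delta=\sum_{i\in B}a_id_i,\qquad Q=\sum_{i\in B}a_iq_i,\qquad \mu=\sum_{y\in T}\Pr[\varphi(y)\in H].$$

For $y=\pm Le_b$, the difference $\ell(y)-w\cdot\varphi(y)$ is a sum of $L$ terms $\pm(w_{i_0}-w_i)$. Here $i_0$ is the variable controlled by $u_b$, and $i$ runs through $L$ distinct variables of $B$ in block $b$. Hence $|\ell(y)-w\cdot\varphi(y)|\le\Delta$.

Let $E_y$ be the event that $y\in\tilde H$, $\varphi(y)\notin H$ and $Q\le1/2$. It implies $\theta-\Delta\le w\cdot\varphi(y)<\theta$. By Lemma 1(b), the probability $\pi_B$ of this last event given $B$ satisfies

$$\pi_B\le Q\big(\pi_B+\Pr[\varphi(y)\in H\mid B]\big)+A\varepsilon.$$

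When $Q\le1/2$ this gives $\pi_B\le2Q\Pr[\varphi(y)\in H\mid B]+2A\varepsilon$. Average over $B$, apply Lemma 1(a), and sum over $T$:

$$\sum_{y\in T}\Pr[E_y]\le2A\eta\mu+4rA\varepsilon. \tag{3}$$

It remains to treat $Q>1/2$. Fix a position of $B$ in block $b$, and condition on the orders of the other blocks. Then $M=M_0\cup M_1$, where $M_j$ says that $\varphi(u)\in H$ for some $u\in D$ with $u_b=j$. The event $M_j$ depends only on the set of ones in block $b$ when $u_b=j$. So Lemma 1(a) gives $\mathbb E[q_i\mathbf 1_M]\le2\eta\Pr[M]$ for the variable $i$ at this position. By Markov's inequality,

$$\Pr[M,\ Q>\tfrac12]\le4A\eta\Pr[M]\le\tfrac12\Pr[M]. \tag{4}$$

If $M$ occurs, then by convexity $\tilde H$ contains a point of $T$. Therefore

$$\Pr[M,\ Q\le\tfrac12]\le\mu+\sum_y\Pr[E_y]\le2\mu+4rA\varepsilon.$$

Together with (4) this gives $\Pr[M]\le4\mu+8rA\varepsilon$, and then

$$\Pr[M,\ Q>\tfrac12]\le16A\eta\mu+4rA\varepsilon. \tag{5}$$

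The expected number of excess pairs involving $H$ is at most the bound (3) plus $2r$ times the bound (5). This is at most $34rA\eta\mu+12r^2A\varepsilon$.

All points of $\varphi(T)$ are accepted, so the values $\mu$ of the $n$ halfspaces add up to at most $2rk$. Now (2) yields

$$\delta k\le68r^2A\eta k+12r^2An\varepsilon=\tfrac12\delta k+12r^2An\varepsilon.$$

Since $\delta k\ge1$, we get $n\ge1/(24r^2A\varepsilon)$. Finally $r^2A=O(\log^4k)=O(k)$ and $\eta^2N=\Omega(\delta^2m/\log^9k)$. The resulting bound decreases with $\kappa$, so it also covers gates with fewer than $\kappa$ winners. ∎

## 4 An Optimal Trade-off for Arbitrary Functions

For a typical function, additional winners help only gradually.

**Theorem 3.** *Let $2\le k\le2^m$. Every $f:\{0,1\}^m\to\{0,1\}$ satisfies*

$$W_k(f)\le C\,\frac{2^m}{m\log k}.$$

*All but a fraction $o(1)$ of these functions satisfy $W_k(f)\ge c\,2^m/(m\log k)$, as $m\to\infty$ and uniformly in $k$.*

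**Remarks**

1. For $k=1$ parity needs $2^{m-1}$ halfspaces [Jeroslow, 1975]. So the second winner saves a factor of order $m$ in the worst case.
2. Saving another factor of order $m$ takes $2^{\Omega(m)}$ winners. The endpoint $k=2^m$ follows from the results cited in section 1. Our proof does not use them.

**Proof of Theorem 3:** We may assume that $m$ is large.

***Lower bound.*** We first show that at most $(2+s/m)^{C_1m}$ halfspaces have exactly $s$ points, for a constant $C_1$. For $s\ge m^2$, Chow's theorem gives the bound $(s+1)^m\le(2+s/m)^{2m}$.

For $s<m^2$, complement variables so that $H=\{w\cdot z\le\theta\}$ with $w\ge0$, and specify the set $J$ of the $\lceil\sqrt m\rceil$ lightest variables. There are at most $4^m$ choices so far. No point of $H$ has five ones outside $J$, since $H$ would then contain $\binom{|J|}5>m^2$ points. So the coordinates of $\sum_{z\in H}z$ outside $J$ add up to at most $4s$. This leaves at most $\binom{4s+m}m\le(e+4es/m)^m$ choices for them, and at most $m^{2|J|}\le2^m$ for the coordinates in $J$. The claim follows.

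Let $f$ be random. A given halfspace with $s$ points contains fewer than $s/4$ accepted points with probability at most $e^{-s/8}$. For a suitable constant $C_2$ and $s\ge C_2m$, there are at most $e^{s/16}$ such halfspaces. So with probability $1-o(1)$, every halfspace satisfies

$$|H|\le4|H\cap f^{-1}(1)|+C_2m.$$

Any list of $n$ halfspaces that computes such an $f$ with at most $k$ winners therefore has $\sum_j|H_j|\le4k2^m+C_2mn$. By concavity of the logarithm, the number of these lists is at most

$$(2^m+1)^n\Big(2+C_2+\frac{4k2^m}{mn}\Big)^{C_1mn}.$$

Take $n=\lfloor\gamma2^m/(m\log k)\rfloor$, padding shorter lists with empty halfspaces. The logarithm of the count is $O(\gamma\log(1/\gamma))\,2^m$, which is at most $2^{m-1}$ for a small constant $\gamma$. With at most $k$ choices for the number of winners, only a fraction $o(1)$ of all functions is obtained.

***Upper bound.*** Put $g=1-f$. It suffices to find halfspaces whose indicators add up to $g+h$ for a constant $h<k$. We use two standard devices.

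First, affine functions $\ell_1,\ell_2,\ell_3$ define a *lexicographic halfspace*. It consists of the points where the first nonzero value is positive or all three vanish. It is a halfspace because the cube is finite. Similarly, a halfspace intersected with a subcube is a halfspace. In particular, so is a point together with any set of its neighbors.

Second, let $a$ be a power of 2. Index the coordinates of $\{0,1\}^a$ by $\mathbb F_2^{\log a}$, and define the *syndrome* $\operatorname{syn}(x)=\sum_ix_i\,i$. Each point has exactly one neighbor of each syndrome. The *stars* $\{u\}\cup\{u\oplus e_i:i\ne0\}$ whose centers $u$ have a given syndrome partition the cube.

*Case 1: $k$ is bounded by a constant.* Here we argue directly with two winners. Let $a$ be the largest power of 2 not exceeding $m$. For each setting of the other variables, take the star partitions for two different syndromes. From each star keep the center and the points with $g=1$. Points with $g=1$ are covered twice, and all others at most once. This uses at most $4\cdot2^m/m$ halfspaces.

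*Case 2: $k$ exceeds a large constant, and $k\le m^{1000}$.*

**Lemma 2.** *For large $q$ there are $R=O(q/\log q)$ families, each consisting of disjoint subsets of a $q$-element set, such that every subset is a disjoint union of at most one member from each family.*

**Proof.** For $j=1,\dots,\lceil\log\log q\rceil$ put

$$s_j=\Big\lfloor\frac{\log q}{2j+2}\Big\rfloor,\qquad \rho_j=\lceil q2^{-j}/s_j\rceil.$$

Choose $2\rho_j$ independent random families, each of $\lfloor q2^{-j-1}/s_j\rfloor$ disjoint sets of size $s_j$. Let $|U|>q2^{-j}$. When a family is drawn element by element, each new set lies in $U$ with conditional probability at least $2^{-(j+1)s_j}\ge q^{-1/2}$. So the family has no member inside $U$ with probability at most $\exp(-q^{1/3})$. More than $\rho_j$ families fail in this way with probability at most $4^{\rho_j}\exp(-\rho_jq^{1/3})<2^{-q}$. We can therefore fix the families so that every such $U$ contains members of at least $\rho_j$ of them.

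By greedily removing members of unused families, phase $j$ reduces any set of size at most $q2^{1-j}$ to size at most $q2^{-j}$. After the last phase, $\lceil q/\log q\rceil$ copies of the family of singletons remove the rest. Finally $\sum_j\rho_j=O(q/\log q)$. ∎

Let $q$ be the largest power of 2 with $q^3<k$ and $q\le m/4$, so that $\log q=\Omega(\log k)$. Let $a\in(m/4,m/2]$ be a power of 2. We use variables $(x,y,v)\in\{0,1\}^a\times\{0,1\}^q\times\{0,1\}^{\log q}$, and treat each setting of the remaining variables separately. The *grids*

$$\{(u\oplus e_i,\ u'\oplus e_j,\ \operatorname{syn}u')\}_{i,j},\qquad \operatorname{syn}u=0,\quad u'\in\{0,1\}^q,$$

partition this cube.

Number the members of each family $1,2,\dots$. Let $\pi_t(j)$ be the number of the member of family $t$ that contains $j$, or 0 if there is none. Apply Lemma 2 to each row $i$ of a grid. It gives numbers $\theta_t(i)$, equal to $-1$ for unused families, such that $g=\sum_t[\pi_t(j)=\theta_t(i)]$ on the grid.

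For each grid and each $t$, take the two lexicographic halfspaces given by

$$\ell_1=5-3\operatorname{dist}(x,u)-2\operatorname{dist}(y,u'),\qquad \ell_2=-\operatorname{dist}(v,\operatorname{syn}u'),$$

$$\ell_3=\pm\Big(\sum_j\pi_t(j)(y_j\oplus u'_j)-\sum_i\theta_t(i)(x_i\oplus u_i)\Big),$$

where dist is Hamming distance. The grid is exactly the set $\ell_1=\ell_2=0$, and there its $2R$ halfspaces add up to $g+R$. The inequality $\ell_1>0$ holds for the distance pairs $(0,0),(0,1),(0,2),(1,0)$. At any point it therefore holds for $1+V[\operatorname{syn}x=0]$ grids, where $V=1+q+\binom q2$. The total is

$$g+3R+2RV\,[\operatorname{syn}x=0].$$

Take the stars in the $x$-cube for one nonzero syndrome, and delete from each its point of syndrome 0. These $2^a/a$ halfspaces partition $\{\operatorname{syn}x\ne0\}$. Adding $2RV$ copies of each gives $g+h$ with $h=3R+2RV\le q^3<k$.

We have used at most $4R2^{a+q}/a$ halfspaces for $q2^{a+q}$ points. In all this is $O(2^m/(m\log q))$.

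*Case 3: $k>m^{1000}$.* The following lemma cancels unwanted contributions at small cost.

**Lemma 3.** *There is an integer $h_d=O(d^22^d)$ such that, for every $\beta:\{0,1\}^d\to\mathbb Z$ with $|\beta|\le2^{d/2}$, the function $h_d-\beta$ is a sum of $O(d^22^d)$ indicators of halfspaces.*

**Proof.** Start with the remainder $-\beta$. For $j=d,d-1,\dots,0$, consider the $2^{d-j}$ subcubes in which the first $j$ variables are free. On each, round the Fourier coefficients of the remainder to nearest integers, and subtract the resulting combination of $\pm1$-valued parities.

The remainder stays integer-valued. By Parseval's identity its mean square after stage $j$ is at most $2^j/4$, so before stage $j$ it is at most $2^j$. A coefficient $\xi$ is rounded to an integer of absolute value at most $4\xi^2$. Hence stage $j$ subtracts at most $4\cdot2^{d-j}2^j$ signed parities. After stage 0 the remainder vanishes.

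A signed parity on a subcube $Z$ has the form $2\sum_v\mathbf 1_{Z\cap\{s=v\}}-\mathbf 1_Z$, where $s$ is a sum of variables and $v$ runs over at most $d+1$ values. We have

$$\mathbf 1_{Z\cap\{s=v\}}=\mathbf 1_{Z\cap\{s\ge v\}}+\mathbf 1_{Z\cap\{s\le v\}}-\mathbf 1_Z,\qquad -\mathbf 1_Z=\mathbf 1_{Z^c}-1.$$

So each of the $O(d2^d)$ signed parities is a sum of $O(d)$ halfspace indicators minus a constant $O(d)$. Copies of the whole cube bring the total constant up to a common value $h_d$. ∎

Let $s$ be the largest power of 2 not exceeding $(\log k)/50$. Then $10\log m\le s\le m/50$. Write inputs as $(x,y)$, with a *row* $x\in\{0,1\}^a$, $a=m-s$, and $y\in\{0,1\}^s$. The neighborhoods of the points $u'$ of syndrome 0 partition the $y$-cube into $2^s/s$ spheres.

As in the method of [Lupanov, 1958], we group rows by their patterns. For each sphere and each subset $U$ of it, form the *class* of rows $x$ for which $g(x,\cdot)$ is the indicator of $U$ on that sphere. There are at most $2^{2s}$ classes, and their sizes add up to $2^m/s$.

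Put $r=18s$. Given a set $J$ of $r$ row variables, a *fiber* consists of the rows with a given value $u$ outside $J$. A *fan* with center $u$ is a set containing at most one row from each neighboring fiber $u\oplus e_i$, and no other rows.

We claim that at least half of any set $Y$ of at least $2^{a-3s}$ rows can be packed into at most $|Y|/(a-r)+2^{a-r}$ disjoint fans, with a common $J$ and at most $2^r$ fans per center.

Let $X$ be uniform on $Y$. Let $\delta_j$ be the average, over $|J|=j$ and $i\notin J$, of 1 minus the entropy of $X_i$ given the variables outside $J\cup\{i\}$. As in [Han, 1978], the $\delta_j$ are nonnegative and nonincreasing, and the chain rule in a random order gives $\sum_j\delta_j=a-\log|Y|\le3s$. So $\delta_r\le1/6$.

Fix a $J$ of size $r$ whose average over $i$ is at most $1/6$. Let $\nu(u)$ count the rows of $Y$ in fiber $u$. The inequalities of Pinsker and Jensen give

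$$\frac1{a-r}\sum_{i\notin J}\sum_u\big(\nu(u)-\nu(u\oplus e_i)\big)^+\le|Y|\sqrt{\frac{2\ln2}6}\le\frac{|Y|}2.$$

Open $\lceil\nu(u)/(a-r)\rceil$ fans at each center $u$. The number of places available to rows of fiber $u$ is then at least the average of $\nu(u\oplus e_i)$. At most $|Y|/2$ rows remain unplaced, which proves the claim.

Apply the claim repeatedly to each class, at most $3s+1\le m$ times, until fewer than $2^{a-3s}$ rows remain. Treat these rows singly. The number of fans and single rows is at most

$$\frac{2\cdot2^m}{s(a-r)}+m2^{2s+a-r}+2^{a-s}=O\Big(\frac{2^m}{ms}\Big).$$

Let $P$ be a fan with center $u$, taken from the class of pattern $U$ on the sphere around $u'$. Let $\operatorname{bin}(x_J)$ be the integer with binary digits $x_J$. Let $\theta_i$ be its value on the row of $P$ in fiber $u\oplus e_i$, or $-1$ if there is no such row. Take the lexicographic halfspace with

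$$\ell_1=1-\sum_{i\notin J}(x_i\oplus u_i),\qquad \ell_2=\operatorname{bin}(x_J)-\sum_{i\notin J}\theta_i(x_i\oplus u_i),$$

and with $\ell_3(y)\ge0$ exactly on $U\cup\{u'\}$. Its indicator is

$$\mathbf 1_P(x)\,\mathbf 1_{U\cup\{u'\}}(y)+\beta_P(x),$$

where $\beta_P$ is 0/1-valued and vanishes on fibers at distance more than 1 from $u$. For a single row $x$ take the halfspace $\{x\}\times(U\cup\{u'\})$. Add also the at most $2^s$ subcubes $\{y=y_0\}$ with $\operatorname{syn}y_0\ne0$.

These indicators add up to $g+1+\beta(x)$, where $\beta=\sum_P\beta_P$. Counting classes, rounds, nearby centers and fans per center gives

$$0\le\beta\le2^{2s}\cdot m\cdot m\cdot2^r\le2^{21s}.$$

Put $d=42s\le a$, partition the rows into subcubes of dimension $d$, and apply Lemma 3 inside each. This takes $O(m^22^{m-s})=O(2^m/m^8)$ further halfspaces. The sum becomes $g+1+h_d$, and $1+h_d<2^{50s}\le k$. Since $s\ge(\log k)/100$, the theorem follows. ∎

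## 5 Conclusions

The simulation of [Maass, 1999] cannot in general be made sparse without an enormous loss in size. Theorem 1 shows that a single winner can be indispensable. Theorem 2 shows that a small fraction of the winners can be indispensable even when their number is superpolynomial in the input length. Both lower bounds allow arbitrary real weights, while the small gates they are compared with need only positive weights.

For arbitrary functions, Theorem 3 gives the exact order of the trade-off. With $k\ge2$ winners, each weighted sum accounts for $\Theta(m\log k)$ bits of the truth table.

Some questions remain open. The functions in Theorem 2 come from a counting argument, and we obtain only one threshold $k$ in each interval $(K,2K]$. We do not claim that the factors $k^4$ and $\log^9k$ in the exponents are optimal. Our bounds also do not decide whether removing exactly one winner can cause a superpolynomial loss when $k$ exceeds $\sqrt m$.
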